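# Capacity acquisition for lot sizing with backlogging: breakpoints and halving lines

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider single-item lot sizing with capacity acquisition and energy limits on production. Production and inventory costs are linear, there are no setup costs, and the acquisition cost is concave. With non-speculative costs and no backlogging, the optimal operating cost over $T$ periods is known to have $O(T)$ breakpoints as a function of the capacity. We ask what happens when backlogging is allowed.

If holding and backlogging costs vary over time, the worst-case number of breakpoints is $\Theta(T^2)$ for non-speculative production costs and $\Theta(T^3)$ for arbitrary ones. If they are stationary and production costs are non-speculative, it lies between $Te^{\Omega(\sqrt{\log T})}$ and $O(T^{4/3})$. In this last case, without energy limits and with periods of arbitrary lengths, it lies between $H(\lfloor (T-1)/3\rfloor)$ and $O(H(16T)\log T)$, where $H(n)$ is the maximum number of halving lines of at most $n$ points in the plane. The lower bounds also apply to the number of evaluations of the acquisition cost needed by a deterministic algorithm. For non-speculative costs, we give an algorithm whose running time is within a factor $O(\log^3T)$ of the upper bounds.

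**Keywords:** lot sizing; capacity acquisition; backlogging; energy constraints; parametric optimization; halving lines.

## 1 Introduction

A manufacturer choosing a production capacity weighs its acquisition cost against the cost of operating with it. Under economies of scale the acquisition cost is concave, and the total cost may have many local minima. If the operating cost is piecewise linear in the capacity, it suffices to examine its breakpoints. Their number then governs the difficulty of the problem.

Rapine *et al.* [Rapine et al., 2018] study this problem when the available energy also limits production in each period. Under non-speculative costs, they show that at most $2T$ capacities need to be examined, and they find them in time $O(T\log T)$. In their model every demand is served on time. However, a plant that is short of machines or energy can often deliver late, at a penalty. For a fixed capacity this option causes no difficulty, since the problem can be solved in time $O(T\log T)$ with or without backlogging [Ahuja and Hochbaum, 2008]. It is thus natural to ask whether the set of candidate capacities also remains small.

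We show that it does not. The table gives our bounds on the worst-case number of breakpoints. The upper bounds allow energy limits. The lower bounds use none, and have the same capacity in every period.

| Production costs | Stationary holding and backlogging costs | Time-varying holding and backlogging costs |
|---|---|---|
| Non-speculative | $Te^{\Omega(\sqrt{\log T})}$ and $O(T^{4/3})$ | $\Theta(T^2)$ |
| Arbitrary | $\Omega(T^2)$ and $O(T^{7/3})$ | $\Theta(T^3)$ |

Two further results explain the table. First, the stationary non-speculative case is a form of the halving line problem of discrete geometry. Without energy limits, and with periods of arbitrary lengths, we give reductions in both directions. They lose a constant factor in the size and a logarithmic factor in the count.

Second, when the concave acquisition cost is accessed by evaluation, a deterministic algorithm must examine essentially every breakpoint. Hence no such algorithm runs in time $T(\log T)^{O(1)}$, even with null production costs and unit holding and backlogging costs. For non-speculative costs we give an algorithm running in time $O(T^2\log^3T)$, which is optimal in this model up to the logarithmic factor. With stationary inventory costs it runs in time $O(T^{4/3}\log^3T)$.

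Section 2 reviews related work and Section 3 defines the problem. Section 4 treats non-speculative costs. Section 5 relates stationary inventory costs to halving lines, and Section 6 covers arbitrary production costs. Section 7 concludes. The data structures are described in the Appendix.

## 2 Literature review

Lot sizing with backlogging goes back to Zangwill [Zangwill, 1966]. Atamtürk and Hochbaum [Atamtürk and Hochbaum, 2001] integrate lot sizing with capacity acquisition and subcontracting. For non-speculative linear costs and a concave acquisition cost, they obtain an $O(T^3)$ algorithm from $O(T^2)$ candidate capacities. Li and Meissner [Li and Meissner, 2011] propose a heuristic for a model with setup costs.

The closest work is [Rapine et al., 2018]. We take from it the model and the idea of decreasing the capacity while merging blocks of saturated periods. Such merging also recalls the pool-adjacent-violators method of isotonic regression [Ayer et al., 1955]. To our knowledge, the number of breakpoints under backlogging has not been studied.

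General parametric flow problems can have exponentially many breakpoints [Carstensen, 1983]. Links between parametric optimization and line arrangements are well known for matroids [Dey, 1998, Eppstein, 1998].

A *halving line* of a planar point set passes through two of the points and has equally many of the others on each side. Dey [Dey, 1998] proves that $n$ points in general position have $O(n^{4/3})$ halving lines. This bound extends to pseudolines [Tamaki and Tokuyama, 2003, Sharir and Smorodinsky, 2003]. Tóth [Tóth, 2001] and Nivasch [Nivasch, 2008] construct sets with $ne^{\Omega(\sqrt{\log n})}$ halving lines. Kovács and Tóth [Kovács and Tóth, 2020] obtain the same bound with well-separated abscissae, and we use their construction in Section 5.

A recent preprint lowers Dey's exponent by a positive constant for straight lines [OpenAI, 2026]. Another gives a polynomially superlinear lower bound for pseudolines, and reports an upper bound $n^{1+o(1)}$ for straight lines announced by Gu [arXiv:2612.34200, 2026]. Our theorems do not depend on these three recent results.

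## 3 Problem formulation

A capacity $C$ is acquired once, at cost $f(C)$, where $f$ is concave and non-decreasing. The parameters of period $t$ are:

| Symbol | Meaning |
|---|---|
| $d_t\ge0$ | demand |
| $c_t$ | unit production cost |
| $h_t,\ b_t\ge0$ | unit holding and backlogging costs between $t$ and $t+1$ |
| $a_t>0$ | length of the period |
| $F_t\in[0,\infty]$ | production limit due to the available energy |

Production in period $t$ is bounded by $u_t(C)=\min\{a_tC,F_t\}$. The model of [Rapine et al., 2018, Section 5.3] has $a_t=1$.

Let $x_t$ be the quantity produced and $s_t$ the net inventory, which is negative in case of backlog. Write $\rho_t(s)=\max\{h_ts,-b_ts\}$. The *operating cost* is

$$
\begin{aligned}
V(C)=\min\ &\sum_{t=1}^{T}c_tx_t+\sum_{t=1}^{T-1}\rho_t(s_t)\\
\text{s.t. }\ &s_{t-1}+x_t=d_t+s_t &&t=1,\dots,T &&(1)\\
&0\le x_t\le u_t(C) &&t=1,\dots,T &&(2)\\
&s_0=s_T=0. && &&(3)
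\end{aligned}
$$

The problem is to minimize $f(C)+V(C)$. Running times count arithmetic operations, comparisons and evaluations of $f$.

Let $D=\sum_td_t$. We assume $0<D<\sum_tF_t$, the other cases being trivial or infeasible. The program is then feasible exactly when $C\ge C_{\min}$, where $\sum_tu_t(C_{\min})=D$. On this domain $V$ is convex, non-increasing and piecewise linear. It is constant for $C\ge D/\min_ta_t$. A *breakpoint* is a capacity $C>C_{\min}$ at which the slope of $V$ changes, and $K$ denotes the number of breakpoints.

**Definition 1.** *Costs are* non-speculative *if $-b_t\le c_{t+1}-c_t\le h_t$ for all $t<T$. Inventory costs are* stationary *if $h_t$ and $b_t$ do not depend on $t$. An instance is* pure *if $a_t=1$ and $F_t=\infty$ for all $t$.*

**Property 1.** *Given $V$, an optimal capacity can be found with $K+1$ evaluations of $f$. A deterministic algorithm that accesses $f$ only by evaluation, and is correct for every concave non-decreasing $f$, needs at least $K-1$ evaluations in the worst case.*

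*Proof.* The function $f+V$ is concave on each linear piece of $V$ and non-decreasing on the last one. Its minimum is therefore attained at $C_{\min}$ or at a breakpoint.

For the lower bound, let $-\alpha$ be the first slope of $V$. Set $f_0(C)=\alpha C$ for $C\le C_{\min}$, and $f_0(C)=\alpha C_{\min}+V(C_{\min})-V(C)$ beyond. Then $f_0$ is concave and non-decreasing, and $f_0+V$ is constant.

If the algorithm makes at most $K-2$ evaluations on $f_0$, some breakpoint is neither evaluated nor returned. Replace $f_0$ by its chord on a small interval around that breakpoint, containing no evaluated or returned capacity. The new function is concave and non-decreasing. The algorithm returns the same capacity, which is no longer optimal. $\square$

We will use linear programming duality. A *price vector* is a vector $\lambda\in\mathbb R^T$ whose differences $y_t=\lambda_{t+1}-\lambda_t$ lie in $[-b_t,h_t]$. Price vectors are closed under componentwise maximum $\vee$ and minimum $\wedge$. Constraints (1) and (3) imply

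$$\sum_tc_tx_t+\sum_t\rho_t(s_t)\ \ge\ \sum_tc_tx_t+\sum_ty_ts_t\ =\ \sum_td_t\lambda_t-\sum_t(\lambda_t-c_t)x_t.\tag{4}$$

By strong duality, $V(C)$ is the maximum over price vectors of

$$W(\lambda,C)=\sum_t\big(d_t\lambda_t-u_t(C)(\lambda_t-c_t)^+\big).$$

A feasible plan and a price vector are both optimal if and only if, for all $t$,

$$\rho_t(s_t)=y_ts_t,\qquad \lambda_t>c_t\Rightarrow x_t=u_t(C),\qquad \lambda_t<c_t\Rightarrow x_t=0.\tag{5}$$

## 4 Non-speculative production costs

In this section costs are non-speculative. Equivalently, $c$ is a price vector.

### 4.1 Preliminaries

All breakpoints lie below $\bar C=1+D/\min_ta_t$. To start the algorithm conveniently, we add $(C-\bar C)^+$ to $u_t(C)$ whenever $F_t$ is finite. This does not change $V$ on $[C_{\min},\bar C]$. For $t=0,\dots,T$ and real $C$, define the curve

$$P_t(C)=\sum_{v\le t}\big(u_v(C)-d_v\big).$$

For $i<j$, the difference $P_j-P_i$ is non-decreasing and takes all real values.

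We may assume *general position*: any two curves $P_i,P_j$ meet at a single abscissa $\gamma_{ij}$, and these abscissae are pairwise distinct. To obtain it, replace $d_t$ by $d_t+\varepsilon^t$, as in the symbolic perturbation of [Edelsbrunner and Mücke, 1990]. For small $\varepsilon>0$,

$$\gamma_{ij}=\gamma^0_{ij}+(\varepsilon^{i+1}+\dots+\varepsilon^{j})/A_{ij}.\tag{6}$$

Here $\gamma^0_{ij}$ is the largest root of the unperturbed difference, and $A_{ij}>0$ is its right slope at that root. These polynomials in $\varepsilon$ are distinct, and two of them can be compared in constant time.

The algorithm below produces a sequence of price vectors, each optimal on an interval of capacities. The sequence is the same for all small $\varepsilon$. By continuity of the optimal value, each vector is optimal for the unperturbed instance on the limit of its interval.

### 4.2 Structure of an optimal solution

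Partition $\{0,\dots,T\}$ into intervals, called *blocks*, and choose one *pivot* in each block. If the block of $t$ has pivot $r$, put

$$z_t=P_r(C),\qquad s_t=P_t(C)-z_t,\qquad x_t=u_t(C)-(z_t-z_{t-1}).$$

These quantities satisfy (1). The value $z_t$ is the capacity left unused up to period $t$. There is stock when $P_t$ lies above the curve of its pivot, and backlog when it lies below.

**Definition 2.** *A partition, its pivots and a price vector $\lambda$ form a* valid state *at $C$ if:*

1. *$0$ and $T$ are pivots, and $z_0\le z_1\le\dots\le z_T$;*
2. *$\lambda\ge c$, with $\lambda_t=c_t$ whenever $t-1$ and $t$ lie in different blocks;*
3. *$y_t=h_t$ whenever $s_t>0$, and $y_t=-b_t$ whenever $s_t<0$.*

**Property 2.** *In a valid state at $C\ge C_{\min}$, we have $V(C)=W(\lambda,C)$.*

*Proof.* By condition 1, the plan $(x,s)$ satisfies all constraints except possibly $x\ge0$. By conditions 2 and 3 and relation (4), its cost is $W(\lambda,C)$.

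Let $\mu$ be an optimal price vector. Since $d\ge0$, the vector $\mu\vee c$ is also optimal, so we may assume $\mu\ge c$. Relation (4) for $\mu$, together with $x_t\le u_t(C)$, shows that the plan costs at least $W(\mu,C)=V(C)$. Hence $\lambda$ is optimal. $\square$

### 4.3 Description of the algorithm

The algorithm starts above all the $\gamma_{ij}$, with singleton blocks and $\lambda=c$. This state is valid. It then decreases $C$. When $C$ passes $\gamma_{ij}$, with $i<j$, the curve $P_j$ goes from above $P_i$ to below it. Only two kinds of crossings can affect validity, and we call them *events*:

- a *merge*, where $i$ and $j$ are the pivots of adjacent blocks;
- an *exchange*, where $i$ and $j$ lie in the same block and one of them is its pivot.

If $(i,j)=(0,T)$, then $C=C_{\min}$ and the algorithm stops. Otherwise it unites the two blocks if the event is a merge. It then adds

$$\theta=\min\{h_i-y_i,\ y_j+b_j\}\tag{7}$$

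to $\lambda_{i+1},\dots,\lambda_j$. The first term of (7) is read as $+\infty$ if $i=0$, and the second if $j=T$. The new pivot is $j$ if the first term is smaller, and $i$ if the second is smaller. In case of a tie, an exchange changes the pivot and a merge takes either index.

**Property 3.** *The state is valid just after each event.*

*Proof.* The update raises $y_i$ and lowers $y_j$ by $\theta\ge0$, and changes no other difference. By (7), $\lambda$ remains a price vector. Prices rise only inside the resulting block, so condition 2 holds.

At the event $P_i=P_j$, so every $z_t$ varies continuously. By general position, the inequalities between the pivots of distinct blocks are strict there and persist. The conventions in (7) keep $0$ and $T$ as pivots. This gives condition 1.

For the same reasons, the sign of $s_t$ is unchanged for $t\ne i,j$. If the new pivot is $j$, then $s_i>0$ just after the event, and $y_i=h_i$. If it is $i$, then $s_j<0$ and $y_j=-b_j$. This gives condition 3. $\square$

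Let $N$ be the number of events. Between two events, $V=W(\lambda,\cdot)$ for a fixed $\lambda$. Below $\bar C$, this function changes slope only at the values $F_t/a_t$. Hence

$$K\le N+T.\tag{8}$$

Two curves cross only once, so $N\le T(T+1)/2$. The Appendix shows how to run the algorithm and compute $V$ in time $O(N\log^3T)$. With Property 1, we obtain the following result.

**Theorem 1.** *With non-speculative costs, $K=O(T^2)$, and an optimal capacity can be found in time $O(T^2\log^3T)$.*

If $C$ must be a multiple of a machine capacity $U$, it suffices to examine the feasible multiples of $U$ adjacent to $C_{\min}$ and to the breakpoints.

### 4.4 Illustrative example

Consider the pure instance with $d=(0,12,8,0)$, $c=0$, $h=3$ and $b=2$. The algorithm performs the following steps, and stops at $C_{\min}=5$.

| $C$ | Event | Block | Pivot | $\lambda$ | $V$ below the event |
|---|---|---|---|---|---|
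| 12 | merge $(1,2)$ | $\{1,2\}$ | 1 | $(0,2,0,0)$ | $24-2C$ |
| 10 | merge $(1,3)$ | $\{1,2,3\}$ | 3 | $(0,3,1,0)$ | $44-4C$ |
| 8 | exchange $(2,3)$ | $\{1,2,3\}$ | 2 | $(0,3,2,0)$ | $52-5C$ |
| 6 | merge $(0,2)$ | $\{0,1,2,3\}$ | 0 | $(1,4,2,0)$ | $64-7C$ |

At $C=8$ the slope changes although the blocks do not. There are at most $T$ merges in any instance, so a superlinear number of breakpoints must come from exchanges.

### 4.5 A matching lower bound

A single block can be forced to follow the weighted median of any family of lines. For affine functions $L_1,\dots,L_n$ with positive weights $w_1,\dots,w_n$, define

$$G(\xi)=\min_z\sum_{t=1}^nw_t\,|L_t(\xi)-z|.\tag{9}$$

**Property 4.** *Suppose that the slopes of $L_1,\dots,L_n$ are strictly increasing. There is an instance with $T=3n+1$, $c=0$, $F_t=\infty$ and $h_t=b_t\in\{w_1,\dots,w_n\}$ that has at least as many breakpoints as $G$. If the slopes are consecutive integers, the instance is pure.*

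*Proof.* Let $I$ be a bounded open interval containing the breakpoints of $G$. Put $Q_{n+t}=L_t$. Extend this sequence to affine functions $Q_0,\dots,Q_T$, with a slope increment of one at each added step. Choose the new intercepts so that, on $I$:

- $Q_1,\dots,Q_n$ and $Q_T$ lie above every $L_t$;
- $Q_0$ and $Q_{2n+1},\dots,Q_{3n}$ lie below every $L_t$.

Extend the weights by $w_{n+t}=w_{2n+t}=w_t$, and set $h_t=b_t=w_t$. Let $a_t$ be the slope of $Q_t-Q_{t-1}$. Set $d_t=a_tC_0-Q_t(0)+Q_{t-1}(0)$, where $C_0$ is large enough to make all demands positive.

Take $C=C_0+\xi$ with $\xi\in I$, and write $s_t=Q_t(\xi)-z_t$. Constraint (1) becomes $x_t=u_t(C)-(z_t-z_{t-1})$. For $C_0$ large, we have $u_t(C)\ge Q_T-Q_0$ on $I$. The feasible plans then correspond exactly to the sequences

$$Q_0=z_0\le z_1\le\dots\le z_T=Q_T.$$

Let $\Lambda=\sum_{t\le n}w_t(Q_t-Q_{2n+t})$, which is affine in $\xi$. The cost of a plan is at least

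$$\Lambda+\sum_{t\le n}w_t\big(z_{2n+t}-z_t+|L_t-z_{n+t}|\big)\ \ge\ \Lambda+\sum_{t\le n}w_t|L_t-z_{n+1}|\ \ge\ \Lambda+G,$$

because $z_{2n+t}-z_t\ge z_{n+t}-z_{n+1}\ge0$. Equality holds when $z_1,\dots,z_{3n}$ all equal a minimizer of (9), which lies between the smallest and the largest $L_t$. Hence $V(C_0+\xi)=\Lambda(\xi)+G(\xi)$ on $I$. $\square$

We now make the median zigzag across many light lines.

**Theorem 2.** *There are pure instances with $c=0$, in which $h_t=b_t$ takes only two values, such that $K=\Omega(T^2)$.*

*Proof.* Let $n$ be odd, and put $\xi_j=\binom{2n+j}{j}$ for $j=0,\dots,n$. For $j\ge1$, the *heavy line* $M_j$ joins the points

$$\big(\xi_{j-1},\,(-1)^{j-1}n\xi_{j-1}\big)\quad\text{and}\quad\big(\xi_j,\,(-1)^jn\xi_j\big).$$

Since $\xi_j/\xi_{j-1}=(2n+j)/j$, its slope is $(-1)^j(n+j)$. Give it weight $5n$. For each of the $3n+1$ other integers $\sigma\in[-2n,2n]$, add the *light line* $\sigma\xi$ with weight 1.

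On $(\xi_{j-1},\xi_j)$, the line $M_j$ traverses the cone between $-n\xi$ and $n\xi$. The other heavy lines are outside this cone. The line $M_i$ is above it when $i<j$ is even or $i>j$ is odd, and below it otherwise. There are thus $(n-1)/2$ heavy lines on each side.

Since $5n>3n+1$, the minimizer of (9) on this interval is $z=M_j(\xi)$. Therefore $G$ equals an affine function plus $\sum_{|\sigma|<n}|\sigma\xi-M_j(\xi)|$ there. This gives $2n-1$ breakpoints for each $j$.

The slopes are consecutive integers. Property 4 gives a pure instance with $T=12n+4$ and $K\ge n(2n-1)$. $\square$

## 5 Stationary inventory costs and halving lines

### 5.1 Preliminaries

A family of *pseudolines* is a family of graphs of continuous functions, any two of which meet exactly once and cross there. The curves $P_t$ are pseudolines. They are straight lines when all $F_t$ are infinite.

A *vertex* of a family is a point lying on exactly two of its curves. It is *halving* if equally many curves pass strictly above and strictly below it. Let $H(n)$ be the maximum number of halving vertices of at most $n$ pairwise non-parallel lines. Define $\widetilde H(n)$ in the same way for pseudolines.

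Mapping the point $(\sigma,\eta)$ to the line $\sigma C-\eta$ turns halving lines into halving vertices. Small perturbations preserve halving vertices, so it does not matter whether general position is required. By the results cited in Section 2,

$$H(n)\le\widetilde H(n)=O(n^{4/3}).$$

All our curves have finitely many linear pieces. Adding sufficiently steep lines with distinct slopes therefore keeps a family of pseudolines. Consider the vertices of a family of $n$ curves that have a given number of curves below them. They all become halving after adding fewer than $n$ steep lines, passing all above them or all below them. Their number is thus at most $\widetilde H(2n)$, or $H(2n)$ for lines. We call this the *padding bound*.

**Property 5.** *Let $\mathcal L_0,\dots,\mathcal L_{p-1}$ be families of $n$ lines each, all $pn$ slopes being positive and distinct. There is a family of $(2p-1)n$ lines with at least as many halving vertices as these families together. Its slopes are distinct, and each is a given slope or the opposite of one. Consequently, $pH(n)\le H(2pn)$.*

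*Proof.* Replace each line $\sigma C-\eta$ of $\mathcal L_q$ by $\sigma(C-q)-\delta\eta$, where $\delta>0$ is small. This is a scaled copy of $\mathcal L_q$ whose vertices are close to $(q,0)$. If $q\le p-2$, also add the line $-\sigma(C-q-\frac12)$.

Near $(q,0)$, the earlier copies and the added lines of index at least $q$ pass above. The later copies and the added lines of index less than $q$ pass below. Each of these two sets contains $(p-1)n$ lines, so every halving vertex remains halving.

For the last statement, take $p$ copies of one family and add a different linear function to each. This preserves the halving vertices and can make all slopes positive and distinct. $\square$

### 5.2 Upper bound

**Theorem 3.** *With non-speculative costs and stationary inventory costs, $K=O(T^{4/3})$, and an optimal capacity can be found in time $O(T^{4/3}\log^3T)$. If moreover $F_t=\infty$ for all $t$, then $K=O(H(16T)\log T)$ and the running time is $O(H(16T)\log^4T)$.*

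*Proof.* By (8) and the Appendix, it suffices to bound $N$. There are at most $T$ merges, and at most $2T$ exchanges involving $0$ or $T$. The other exchanges occur in *inner* blocks, those containing neither $0$ nor $T$.

In such an exchange, the non-pivot index contributes the term $h+b$ to (7), by condition 3 of Definition 2. The other term is at most $h+b$. Hence the pivot always changes.

Fix a power of two $n\le T$ and a positive multiple $m\le T$ of $n$. Let $J$ be the set of capacities at which the block of $m$ is inner and has size in $[n,2n)$. Blocks only grow, so $J$ is an interval. If it is not empty, let $B$ be the last of these blocks. It contains all the earlier ones.

The graph $\Gamma$ of $z_m$ over $J$ is a continuous path along the curves indexed by $B$. Away from crossings, let $\ell(C)$ be the number of these curves strictly below $\Gamma$.

When $\Gamma$ meets another curve of the current block, an exchange occurs and $\Gamma$ turns onto that curve. The number $\ell$ is then unchanged.

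Now let $t\in B$ be outside the current block. Then $t$ is larger than all indices of that block, or smaller than all of them. So $P_t-z_m$ is monotone until $t$ joins the block. By general position it vanishes at most once during that time, the joining event included. It follows that $\ell$ changes fewer than $2n$ times, each time by one unit.

At each such change, add a very steep line through the corresponding point of $\Gamma$. It meets $\Gamma$ nowhere else. Choose the sign of its slope so that it cancels the change. The enlarged family has fewer than $4n$ curves, and a constant number $\ell_0$ of them lie below $\Gamma$ away from crossings.

Every exchange on $\Gamma$ is now a vertex with $\ell_0$ or $\ell_0-1$ curves below it. By the padding bound, there are at most $2\widetilde H(8n)$ such exchanges.

Every inner block of size in $[n,2n)$ contains a positive multiple of $n$. Summing over $m$ and $n$ gives

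$$N\le3T+2\sum_{n=1,2,4,\dots\,\le T}\lfloor T/n\rfloor\,\widetilde H(8n)=O(T^{4/3}).$$

If all $F_t$ are infinite, $\widetilde H$ can be replaced by $H$. By Property 5, each term of the sum is then at most $H(16T)$. The same property gives $H(16T)\ge T$, which absorbs the term $3T$. $\square$

### 5.3 Lower bounds

Pure instances require lines with consecutive integer slopes. We start from the following result.

**Lemma** ([Kovács and Tóth, 2020], Lemma 1, inequality (2) and Claim 3.1). *For each $i>10$ there is a set of $n_i$ points, with $\log n_i=\Theta(i^2)$ and abscissae in $[0,1]$, in which $n_ie^{\Omega(\sqrt{\log n_i})}$ pairs determine halving lines. These pairs still do so after each point is moved horizontally by at most $n_i^{-9}$.*

The interleaving of residue classes used below comes from the proof of their Lemma 2. We replace their rotations by shears, so that the slopes remain integers.

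**Theorem 4.** *For all sufficiently large $T$, there is an instance with at most $T$ periods, $c=0$, $h=b=1$ and $F_t=\infty$ such that $K\ge H(\lfloor(T-1)/3\rfloor)$. There is also a pure instance with at most $T$ periods and the same costs such that $K\ge Te^{\Omega(\sqrt{\log T})}$.*

*Proof.* Take an even number of lines with unit weights. Then $G$ is the sum of the upper half of their values minus the sum of the lower half. Near a halving vertex of $L_i$ and $L_j$, it equals $|L_i-L_j|$ plus an affine function. Distinct halving vertices have distinct abscissae, so they give distinct breakpoints. Property 4 proves the first statement.

For the second, let $n=n_i$ be the largest size in the Lemma with $12n^{10}+7\le T$. Put $p=\lfloor(T-7)/(12n)\rfloor$. Then $p\ge n^9$ and $\log n=\Theta(\log T)$.

Move the $j$th point $(\xi_j,\eta_j)$, for $j=1,\dots,n$, to the abscissa $\sigma_j/n^{10}$, where

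$$\sigma_j=n\lfloor n^9\xi_j\rfloor+j.$$

The displacement is at most $n^{-9}$. Hence, for each $q=0,\dots,p-1$, the family

$$\mathcal L_q=\{(\sigma_j+qn)C-\eta_j:\ j=1,\dots,n\}$$

has at least $ne^{\Omega(\sqrt{\log n})}$ halving vertices. The $\sigma_j$ are distinct modulo $n$, so all these slopes are distinct integers in $[1,2pn]$.

Combine the families by Property 5. An even number of integers in $[-2pn,2pn+1]$ remain unused as slopes. Add one line for each, with half of the new lines passing above all halving vertices and half passing below.

We obtain $4pn+2$ lines with consecutive integer slopes and at least $pne^{\Omega(\sqrt{\log n})}$ halving vertices. Property 4 gives a pure instance with $12pn+7\le T$ periods, and $pn=\Theta(T)$. $\square$

## 6 Extension to arbitrary production costs

We now drop the non-speculative assumption and return to the original functions $u_t$. As the capacity grows, a period may pass from full production to no production. We show that the capacities split into $O(T)$ ranges, each governed by a fixed family of lines.

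**Theorem 5.** *For arbitrary production costs, $K=O(T^3)$. With stationary inventory costs, $K=O(T^{7/3})$ and $K=O(T\,H(8T)\log T)$.*

*Proof.* We first use the lattice argument of Topkis [Topkis, 1978]. Let $\lambda$ and $\lambda'$ be optimal at $C$ and $C'$, where $C_{\min}<C\le C'$. Then

$$
\begin{aligned}
&W(\lambda\vee\lambda',C)+W(\lambda\wedge\lambda',C')-W(\lambda,C)-W(\lambda',C')\\
&\qquad=\sum_{t:\,\lambda'_t>\lambda_t}\big(u_t(C')-u_t(C)\big)\big((\lambda'_t-c_t)^+-(\lambda_t-c_t)^+\big)\ \ge\ 0.
\end{aligned}
$$

So $\lambda\vee\lambda'$ is optimal at $C$. The set of optimal price vectors is compact, because $0<D<\sum_tu_t(C)$. It therefore has a greatest element $\lambda(C)$, which is non-increasing in $C$.

The sign of $\lambda_t(C)-c_t$ thus changes at most twice. Together with the values $F_t/a_t$, these changes cut the domain into at most $3T+1$ open intervals. On each of them the signs are constant and every $u_t$ is affine.

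Fix one such interval. Put $\hat x_t=u_t(C)$ if $\lambda_t(C)>c_t$, and $\hat x_t=0$ otherwise. Replace (2) by $x_t=\hat x_t$ when $\lambda_t(C)\ne c_t$, and leave the other $x_t$ unrestricted. By (5), an optimal plan remains feasible. By (4), no plan of the new program costs less than $V(C)$. Its value is therefore $V(C)$.

Let $\hat P_t=\sum_{v\le t}(\hat x_v-d_v)$, which is affine in $C$, and write $s_t=\hat P_t-z_t$. The unrestricted periods separate $\{0,\dots,T\}$ into blocks on which $z$ is constant. Up to an affine term, the cost is a sum over these blocks.

In a block containing $0$ or $T$, the value of $z$ is fixed by (3). These blocks contribute $O(T)$ breakpoints. Any other block $B$ contributes the finite convex function

$$g_B(C)=\min_z\Big\{\kappa_Bz+\sum_{t\in B}\rho_t\big(\hat P_t(C)-z\big)\Big\},$$

where $\kappa_B$ is a constant. The minimum is attained at some $z=\hat P_r(C)$, and $r$ can be chosen from the order of these lines alone. So $g_B$ has at most $|B|^2$ breakpoints. Summing over blocks and intervals gives $K=O(T^3)$.

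Suppose now that inventory costs are stationary. We may perturb the lines of $B$ into general position, since a small perturbation leaves a breakpoint near each original one. The slope in $z$ rises by $h+b$ at each line. A minimizer is thus the $k$th lowest line, for some $k$ independent of $C$.

Each breakpoint of $g_B$ therefore comes from a vertex with $k-1$ or $k-2$ lines below it. By the padding bound there are at most $2H(2|B|)$ of them. The sum over blocks is $O(T^{4/3})$. It is also $O(H(8T)\log T)$, by grouping the block sizes between powers of two and applying Property 5. $\square$

The additional factor $T$ can occur. Speculative costs allow the same weighted median to be traced again in linearly many ranges of capacities.

**Theorem 6.** *For arbitrary production costs, there are pure instances with $K=\Omega(T^3)$, and pure instances with $h=b=1$ and $K=\Omega(T^2)$.*

*Proof.* **The lines.** For $k=0,\dots,2n$, let $M_k(\xi)=(-1)^k(k-\xi)$. When $|\xi-k|<\frac12$, we have $|M_k|<\frac12$. Of the other lines, $n$ are then above $\frac12$ and $n$ are below $-\frac12$.

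The lines of slope $-1$ form group 1, and those of slope $1$ form group 3. Group 2 consists of horizontal lines, chosen in one of two ways.

- (a) Take $n$ distinct heights in $(-\frac12,\frac12)$, with weight 1, and give each $M_k$ weight $n+1$.
- (b) Take the heights $-1$ and $1$, and give every line weight 1.

In both cases, $z=M_k(\xi)$ minimizes (9) for $|\xi-k|<\frac12$. Let $I=(-\frac12,2n+\frac12)$. In case (a), each crossing of this median with a horizontal line is a breakpoint of $G$. This gives $n(2n+1)$ breakpoints in $I$. In case (b), near $\xi=k+\frac12$ with $k<2n$, the function $G$ equals $\frac12|M_k-M_{k+1}|$ plus an affine function. This gives $2n$ breakpoints in $I$.

**The instance.** A *ladder* consists of $n$ periods with null demand and $h_t=b_t=1$. The horizon is, in order:

> ladder, group 1, ladder, group 2, ladder, group 3, ladder, one final period.

A group has one period for each of its lines, in decreasing order of intercept. For such a period $t$, let $L_t$ be its line, and let $h_t=b_t$ be the weight of $L_t$. Thus $T=O(n)$.

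Let $\Delta$ be large and put $\Delta'=(1-\frac1{2n})\Delta$. The demand of a group period is the intercept of the preceding group period, or $0$ if there is none, minus its own intercept. We add $\Delta'$ to the first demand of group 1, and $\Delta$ to the first demands of groups 2 and 3. The final demand is $\Delta'$ plus the last intercept. All demands are non-negative for large $\Delta$.

Choose $\Pi>2\sum_th_t$. Production in the $j$th period of a ladder costs:

- $j\Pi$ in the first ladder;
- $(j-\frac12)\Pi$ in the two middle ladders;
- $j\Pi+3n$ in the last ladder.

In all other periods it costs $(n+1)\Pi$.

**A plan.** Fix $q\in\{1,\dots,n\}$ and $\xi\in I$. Let $C=(\Delta+\xi)/q$, and let $z$ minimize (9). Each middle ladder produces $C$ in each of its first $q$ periods. The first ladder produces $\Delta'-\xi-z$ in total and the last produces $\Delta'-\xi+z$, both filling their periods in order. Nothing else is produced.

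As $\Delta\to\infty$, these two totals divided by $C$ tend to $q-\frac q{2n}\in(q-1,q)$, uniformly on $I$. For large $\Delta$, each outer ladder thus has $q-1$ full periods followed by one partly used period.

Applying (1) successively gives $s_t=L_t(\xi)-z$ in every group period, and $s_T=0$. The inventories of the group periods are bounded independently of $\Delta$. So the inventory is positive in every ladder period when $\Delta$ is large.

**Optimality.** Since $z$ minimizes (9), the group periods admit values $y_t\in[-b_t,h_t]$ that sum to zero and satisfy $\rho_t(s_t)=y_ts_t$. Put $y_t=1$ in the ladder periods. Let $\lambda$ have these differences and equal $q\Pi$ in the first partly used period.

Exactly $3n$ ladder inventories lie between the two partly used periods. So $\lambda$ equals $q\Pi+3n$ in the second one, and $\lambda_t=c_t$ in both. Moreover $|\lambda_t-q\Pi|<\Pi/2$ for all $t$, and $3n<\Pi/2$. Hence $\lambda_t>c_t$ in every full period and $\lambda_t<c_t$ in every idle one. By (5), the plan is optimal.

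**Counting.** The production costs and ladder inventory costs are affine in $(\xi,z)$. The coefficient of $z$ in their sum is $-q\Pi+(q\Pi+3n)-3n=0$. The inventory costs of the groups sum to $G(\xi)$. Thus

$$V\big((\Delta+\xi)/q\big)-G(\xi)$$

is affine on $I$. For large $\Delta$, the $n$ intervals $(\Delta+I)/q$ are disjoint. We obtain $K\ge n^2(2n+1)$ in case (a), and $K\ge2n^2$ in case (b). $\square$

## 7 Conclusion and perspectives

The linear bound on the number of candidate capacities does not survive backlogging. With time-varying inventory costs, the worst case is quadratic for non-speculative production costs and cubic for arbitrary ones. With stationary inventory costs and non-speculative production costs, the problem contains the halving line problem when period lengths are arbitrary. It remains superlinear when they are equal.

We have not determined the exact order of growth in the two stationary cases. However, Theorems 3 and 5 transfer any bound on $H$ to lot sizing. If the announced bound $H(n)\le n^{1+o(1)}$ is confirmed, the worst case is $T^{1+o(1)}$ for non-speculative costs without energy limits. It is then $T^{2+o(1)}$ for arbitrary production costs, with or without energy limits.

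Two questions remain. Energy limits bend the curves $P_t$ into pseudolines, and we do not know whether they can raise the exponent in the stationary non-speculative case. For arbitrary production costs, we have bounded the number of breakpoints but have not given an algorithm with a matching running time.

## Appendix: Implementation of the algorithm

We show that the algorithm of Section 4.3 runs in time $O(N\log^3T)$. Note that $N\ge T$, since there are $T$ merges if the final event is counted.

**Computing a crossing.** Build a balanced tree over $\bar C$ and the finite values $F_t/a_t$. For each $j$, keep a version of this tree that stores, with subtree sums, the changes of slope and intercept of $P_j$ at these values. Consecutive versions differ in at most two leaves, so path copying builds them all in time $O(T\log T)$.

Since $P_j-P_i$ is monotone, a simultaneous descent in versions $i$ and $j$ finds its largest root and its right slope there. Thus (6) is obtained in time $O(\log T)$. Comparing $\gamma_{ij}$ with the current capacity gives the order of the two curves.

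**Finding the events.** We use kinetic tournaments [Basch et al., 1999]. Each block is stored in an AVL tree whose leaves are its indices in increasing order. A leaf is labelled *above*, *below* or *pivot*. Each node stores two winners from its subtree: the lowest curve labelled above, and the highest curve labelled below.

A priority queue holds the future crossings between:

- the corresponding winners of two siblings;
- each pivot and the two winners at the root of its block;
- the pivots of adjacent blocks.

The last two kinds are the events. An event changes at most two labels and joins at most two trees. It therefore affects $O(\log T)$ nodes and takes time $O(\log^2T)$.

Call a crossing of the first kind a *flip*. It requires an update of the node and its ancestors, which also takes time $O(\log^2T)$.

Suppose that the lowest above-curve of a node belongs to its right child. That curve has a larger index than all curves of the left child. As $C$ decreases, it stays below those labelled above. So this winner passes from the left child to the right child at most once, as long as no event affects the node. Symmetrically, the other winner passes from right to left at most once.

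There are thus $O(N\log T)$ flips, and their total cost is $O(N\log^3T)$.

**Computing $V$.** Record the events and their increments $\theta$, and set $\varepsilon=0$. Start from $\bar C$, where $W(\lambda,\cdot)$ is computed directly. Scan the events and the values $F_t/a_t$ in decreasing order, maintaining the current affine expression of $W(\lambda,\cdot)$.

An event adds $-\theta(P_j-P_i)$ to this expression. Passing $F_t/a_t$ adds $(\lambda_t-c_t)(F_t-a_tC)$, where $\lambda_t$ is read from a tree supporting range additions. Each update takes time $O(\log T)$. This gives all the pieces of $V$, and the overall running time is $O(N\log^3T)$.
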